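# A Rule of Three for Every Search with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm searching for a less discriminatory algorithm must eventually stop, and may have to show that stopping was reasonable. Hays, Laufer, Barocas and Raghavan (2025) propose to show this with an anytime-valid bound on the expected gain from one more model. Their bound requires independent retraining. It also passes through the probability of a new record, for which validity at all times provably costs an iterated logarithm.

We ask whether diminishing returns alone can certify a search, and what the freedom to stop at any time then costs.

At confidence 95% or higher, it costs nothing. For every $\delta\le1/20$ and every search with diminishing returns, adaptive or not, the following holds with probability at least $1-\delta$: simultaneously for all $t$, the expected gain after $t$ attempts is at most a fraction $1-\delta^{1/t}$ of the initial disparity. This fraction cannot be lowered even for independent retraining and a single $t$ fixed in advance. The theorem covers repeated refinement of an incumbent model and all bounded monotone submodular objectives of iid draws. It follows from a sharp maximal inequality for arbitrary bounded monotone processes, which removes a factor $e$ from the classical tail bound on their compensators.

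## 1 Introduction

Disparate impact doctrine gives firms a reason to look for models that meet their business needs with smaller disparities between groups (Black et al., 2024). Hays et al. (2025) give a statistical meaning to having looked hard enough: the expected reduction in disparity from the next attempt, the *marginal gain*, should be below the cost of that attempt. The firm decides when to stop after seeing its results, so a bound on this gain must hold at all times simultaneously.

Hays et al. obtain such a bound when the firm keeps the best of a sequence of iid models. They bound the size of an improvement and its probability separately. For the probability, they show that $(\log\log t)/t$ is essentially the best anytime-valid rate, whereas order $1/t$ is possible at a fixed time.

Their reason for looking only one attempt ahead is that returns diminish. Many other searches have this feature. A firm may fine-tune its current model, work through pipelines from most to least promising, or build a portfolio of models along the fairness–accuracy frontier. None of these yields the minimum of an iid sample. This suggests a question: *are diminishing returns enough to certify a search, and what does anytime validity cost for the marginal gain itself?*

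**Our contributions.** The benchmark is the "rule of three". After $t$ independent trials without a success, the exact upper confidence limit for the success probability is $1-\delta^{1/t}$, which is less than $3/t$ when $\delta=0.05$.

Our main result (Theorem 3.3) is that, for $\delta\le1/20$, the same expression bounds the marginal gain of every search with diminishing returns, at all times simultaneously. Optional stopping, dependence between attempts and partial successes together add nothing to the worst case. A court that knows only the initial disparity $U_0$ and the number $\tau$ of attempts may conclude, with 95% confidence, that another attempt was worth less than $3U_0/\tau$. It need not know how $\tau$ was chosen.

The technical core is Theorem 3.4, which makes no assumption about the search. It bounds the sum of past expected gains, each capped at the disparity that *now* remains. This cap is unknown when the gains occur, so we construct a single betting strategy that controls all caps at once.

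We also locate the limits of the result. Returns must diminish for every risk-averse firm: if only their means diminish, the worst-case failure probability grows by exactly a factor $e$ (Proposition 3.5). For iid retraining, the rule holds if and only if $\delta\le1/e$, and we give its asymptotically best refinement in terms of the current disparity (Proposition 3.2).

**Related work.** The closest work is Hays et al. (2025). We adopt their criterion, and we address, under diminishing returns, the adaptivity they leave open. Their iterated-logarithm lower bound comes from Robbins and Siegmund (1972). Navon and Bronstein (2022) estimate the expected improvement in random search. Kalayci et al. (2025) give anytime-valid stopping rules when iid rewards come from a known family. For the fixed-sample rule of three, see Hanley and Lippman-Hand (1983).

Comparisons between an adapted sum and its compensator go back to Dubins and Freedman (1965) and Freedman (1973). Garsia's (1973) lemma gives the tail bound $e^{1-x}$ for the compensator of a monotone process in $[0,1]$, and Pemantle (1996) proves the related convex domination of total risk by an exponential variable. This yields a bound of about $4/t$ at 95% confidence, the best we know how to extract from earlier work for general searches. By Proposition 3.5, no argument using only the decrease of the means can improve its constant. Our proof is a gambling argument in the tradition of Ville (1939) and Dubins and Savage (1965).

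Koning and van Meer (2026) show that anytime validity is free in a different sense: a sequential test can match a given test at one planned horizon. Corenflos (2026) shows, in a Gaussian problem, that matching optimal e-power at all horizons costs an iterated logarithm. Our bound matches the minimax fixed-sample bound at every horizon.

**Organization of the paper.** Section 2 defines searches and diminishing returns. Section 3 states the results, Section 4 compares the bounds numerically, and Section 5 discusses what remains open.

## 2 Setting and model

**Searches and gains.** A *search* is a process $U_0\ge U_1\ge\cdots\ge0$ adapted to a filtration $(\mathcal F_t)$. Here $U_t$ is the loss, such as the disparate impact, of what the firm would deploy after $t$ attempts. The constant $U_0>0$ is a known baseline, for example the loss of the policy already in use. Define
$$
\Delta_t=U_t-U_{t+1},\qquad g_t=\mathbb E[\Delta_t\mid\mathcal F_t],\qquad G_t(r)=\mathbb E[\min(\Delta_t,r)\mid\mathcal F_t].
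$$
We call $g_t$ the *marginal gain* and $G_t(r)$ the *gain capped at $r$*. We compute $G_t$ from a regular conditional law, so it is defined for all $r\ge0$ at once and can be evaluated at a random argument. Since $\Delta_t\le U_t$, we have $g_t=G_t(U_t)$.

**Diminishing returns.**

**Definition 2.1.** A search has *diminishing returns* if, almost surely, $G_{t+1}(r)\le G_t(r)$ for all $t\ge0$ and $r\ge0$.

This is second-order stochastic dominance. It says that every firm with an increasing concave utility for gains weakly prefers an earlier attempt to a later one. Here are three examples.

- **(E1) Independent retraining.** The losses $Q_1,Q_2,\dots\ge0$ are iid and $U_t=\min(U_0,Q_1,\dots,Q_t)$. We call this an *iid search*. With $U_0=1$ it is the model of Hays et al.
- **(E2) Refining the incumbent.** The seeds $\xi_t$ are iid and $\Delta_t=\phi_t(U_t,\xi_{t+1})$, where $\phi_t(u,\xi)\in[0,u]$ is nondecreasing in $u$ and nonincreasing in $t$. This includes fine-tuning that removes a random fraction, or a random amount, of the remaining disparity. It also includes pipelines tried in stochastically decreasing order of promise.
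- **(E3) Portfolios.** The models $H_t$ are iid and $U_t=1-f(\{H_1,\dots,H_t\})$, where $f$ is monotone and submodular with values in $[0,1]$ and $f(\varnothing)=0$. An example is the area dominated by a fairness–accuracy frontier.

In each case the next gain is a function of a fresh iid draw, and that function decreases pointwise as the search proceeds. Definition 2.1 therefore holds.

**Certifying a search.** A *certificate* is a sequence $(B_t)$ of nonrandomized functions of the observed history. It is *anytime valid at level $\delta$* for a class of searches if
$$\mathbb P(\exists t\ge1:\ g_t>B_t)\le\delta$$
for every search in the class. A firm whose cost per attempt is $\gamma$, in units of loss, may stop once $B_t\le\gamma$. Under diminishing returns $g_t$ is nonincreasing, so $g_t\le\gamma$ also rules out a profit from any longer continuation.

Throughout, we write
$$b_t=1-\delta^{1/t}<\frac{\log(1/\delta)}{t}.$$

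## 3 Anytime Certificates from Diminishing Returns

We proceed from the simplest setting to the most general. Section 3.1 fixes the number of attempts, Section 3.2 allows optional stopping, and Section 3.3 drops independence. Section 3.4 treats noisy evaluations. The proofs are in Appendix A.

### 3.1 The fixed-sample regime

In the *all-or-nothing search*, each model independently has loss $0$ with probability $p$ and loss $U_0$ otherwise. This search supplies the benchmark.

**Proposition 3.1.** Fix $t$, and suppose $\mathbb P(g_t>B_t)\le\delta$ for every iid search. Then $B_t\ge U_0b_t$ on the history $Q_1=\dots=Q_t=U_0$.

### 3.2 The iid regime

Hays et al. mix martingales over quantiles of the loss. Mixing the same martingales over *values* of the loss bounds the marginal gain directly. Define
$$B_t^*(y)=y\left(1-(\delta y/U_0)^{1/t}\right),\qquad 0\le y\le U_0 .$$

**Proposition 3.2.** Let $\delta\in(0,1)$, and consider the class of iid searches.

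(a) The certificate $B_t^*(U_t)$ is anytime valid at level $\delta$. If $\delta\le1/e$, then $B^*_t$ is nondecreasing, and hence at most $U_0b_t$.

(b) Suppose $B_t(U_t)$ is anytime valid at level $\delta$ and $B_t(U_0)\le U_0b_t$ for all $t$. Then for all $t\ge1$ and $0<y<U_0$,
$$B_t(y)\ge\frac{\theta}{\theta+1}\,B_t^*(y),\qquad\text{where }\ \theta=\frac{t\log\delta}{\log(\delta y/U_0)}.$$

(c) The certificate $U_0b_t$ is anytime valid at level $\delta$ if and only if $\delta\le1/e$.

The factor $\theta/(\theta+1)$ tends to one as $t$ grows. Thus, among functions of $(t,U_t)$ that meet the benchmark, $B^*$ is asymptotically smallest at every $y$.

### 3.3 The adaptive regime

The preceding argument needs each attempt to have a fixed chance of reaching each loss level. A general search can reach a level through many small steps, and the bound $B^*$ then fails. For instance, sure steps of size $U_0/n$ give $tg_t=U_0-U_t$ for $t<n$, which is large when $U_t$ is small. Our main theorem says that the benchmark itself survives.

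**Theorem 3.3.** For every $\delta\le1/20$ and every search with diminishing returns,
$$\mathbb P\left(\exists t\ge1:\ g_t\ge U_0\,(1-\delta^{1/t})\right)\le\delta .$$
Moreover, for every $x>1$,
$$\mathbb P(\exists t\ge1:\ tg_t\ge xU_0)\le\max\{e^{-x},\,e^{(1-x^2)/2}\}.$$

The first inequality is an equality for the all-or-nothing search with $p=b_n$, for any $n$. By Proposition 3.1, the boundary cannot be lowered at even one time, however much it is raised at the others. The second bound equals $e^{-x}$ for $x\ge1+\sqrt2$, and it is below the classical $e^{1-x}$ for all $x>1$.

These results give the following procedure.

> **Algorithm 1: Search with a rule-of-three certificate**
>
> **Input:** baseline $U_0$, cost $\gamma$, failure probability $\delta\le1/20$.
>
> For $t=1,2,\dots$:
> 1. Make an attempt and update $U_t$.
> 2. Set $B_t=B_t^*(U_t)$ if the search is iid, and $B_t=U_0b_t$ otherwise.
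> 3. If $B_t\le\gamma$, stop and report $B_t$.

Algorithm 1 stops at a time $\tau\le\lceil U_0\log(1/\delta)/\gamma\rceil$. Under diminishing returns, $g_\tau\le B_\tau$ with probability at least $1-\delta$. This remains true if the firm revises $\gamma$ during the search or stops for any other reason.

Theorem 3.3 is a consequence of an inequality that holds without diminishing returns.

**Theorem 3.4.** Every search with $U_0=1$ satisfies the following.

(i) For $\delta\le1/20$,
$$\mathbb P\Big(\exists t\ge1:\ \prod_{s<t}\big(1-G_s(U_t)\big)\le\delta\Big)\le\delta.$$

(ii) For $x>1$,
$$\mathbb P\Big(\exists t\ge1:\ \sum_{s<t}G_s(U_t)\ge x\Big)\le\max\{e^{-x},\,e^{(1-x^2)/2}\}.$$

Without the caps, the sum in (ii) is the compensator $\sum_{s<t}g_s$, whose sharp tail bound is $e^{1-x}$. The extremal process first accumulates $x-1$ through failed all-or-nothing attempts. It then collects the last unit at no risk, through tiny sure steps. The caps defeat this strategy, because the sure steps reduce $U_t$ and so devalue the earlier attempts.

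Neither hypothesis of Theorem 3.3 can simply be dropped.

**Proposition 3.5.** Let $U_0=1$.

(a) For $x\ge1$, the supremum of $\mathbb P(\exists t:\ tg_t\ge x)$ over all searches with $g_t$ nonincreasing is $e^{1-x}$.

(b) For each $\delta\in[0.29,1)$, some search with diminishing returns has $\mathbb P(\exists t:\ g_t>b_t)>\delta$.

Since $0.29<1/e$, the range of valid $\delta$ is strictly smaller than for iid searches.

### 3.4 The finite-data regime

The certificate $U_0b_t$ does not require observing the losses, which is useful when evaluations are noisy. Following Hays et al., let $(Q_t,\hat Q_t)$ be iid pairs of true and estimated losses in $[0,1]$. Let $\hat U_t=\min_{s\le t}\hat Q_s$, and let $V_t$ be the true loss of the first model attaining this minimum.

**Corollary 3.6.** Suppose $\eta(z)=\mathbb E[Q_1\mid\hat Q_1=z]$ is nondecreasing, and let $\delta\le1/e$. With probability at least $1-\delta$, for all $t\ge1$ and all $y\in[\eta(\hat U_t),1]$,
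$$\mathbb E[V_t-V_{t+1}\mid\hat U_t]\le y\left(1-(\delta y)^{1/t}\right)\le b_t .$$

The hypothesis says that models which look better are no worse on average. It takes the place of the selection-effect assumption of Hays et al., and it does not limit the size of the selection bias.

## 4 Numerical Comparison

Without distributional assumptions, the algorithm of Hays et al. reports $U_t\bar p_t$, where
$$\bar p_t=1-\big((t-1)/\delta+1\big)^{-1/(t-1)}\qquad(t\ge2).$$
The table evaluates each certificate for iid searches, divided by $U_t$, at $\delta=0.05$.

| Certificate | $t=10$ | $t=60$ | $t=1000$ |
|---|---|---|---|
| Hays et al. | 0.439 | 0.113 | 0.0099 |
| $B_t^*$ when $U_t=U_0$ | 0.259 | 0.049 | 0.0030 |
| $B_t^*$ when $U_t=U_0/2$ | 0.308 | 0.060 | 0.0037 |
| $B_t^*$ when $U_t=U_0/10$ | 0.411 | 0.085 | 0.0053 |

Comparing exponents shows that $B_t^*(U_t)$ is smaller whenever $U_t\ge U_0/(t-1)$. If losses are bounded away from zero, its ratio to their certificate tends to zero, and so does its ratio to their iterated-logarithm refinement. If $U_t$ falls to zero quickly, their bounds can be the smaller ones.

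## 5 Discussion

The iterated logarithm is unavoidable for the probability of an improvement, but it is absent from the worst case for the marginal gain. A search has only a bounded amount of disparity to remove. Together with diminishing returns, this makes the fixed-sample bound valid at all times.

Two limitations remain. First, we have not determined the largest $\delta$ for which the first inequality of Theorem 3.3 holds. Our results place it between $0.05$ and $0.29$. Second, diminishing returns must be justified from the design of the search, and a search that learns where to look may have increasing returns. Theorem 3.4 still applies to such a search, but it then describes only the attempts already made.

## A Deferred proofs

By rescaling, we take $U_0=1$ throughout. We use Ville's inequality: a nonnegative supermartingale $(W_t)$ with constant $W_0$ satisfies $\mathbb P(\exists t:W_t\ge w)\le W_0/w$ for every $w>0$.

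### A.1 Deferred proofs for Sections 3.1 and 3.2

**Proof of Proposition 3.1.** Suppose the value $B$ reported on this history is less than $b_t$. Take the all-or-nothing search with $\max(B,0)<p<b_t$. The history has probability $(1-p)^t>\delta$, and on it $g_t=p>B$. This is a contradiction. ∎

**Proof of Proposition 3.2.** *(a) Validity.* Let $S(z)=\mathbb P(Q_1>z)$. With the convention $0/0=0$, put
$$N_t=\int_0^1\prod_{s=1}^t\frac{\mathbb I\{Q_s>z\}}{S(z)}\,dz .$$
By Tonelli's theorem, this is a nonnegative supermartingale with $N_0=1$.

Let $t\ge1$ and $y=U_t>0$. Almost surely $S>0$ on $[0,y)$. Also $\int_0^yS(z)\,dz=y-g_t$. Jensen's inequality gives
$$N_t=\int_0^yS(z)^{-t}\,dz\ge y\,(1-g_t/y)^{-t}.$$
With probability at least $1-\delta$ we have $N_t<1/\delta$ for all $t$, and rearranging gives $g_t\le B_t^*(U_t)$. When $U_t=0$, both sides are zero.

The derivative of $B_t^*$ on $[0,1]$ is at least $1-(1+1/t)\delta^{1/t}$. This is nonnegative when $\delta\le1/e$, because $(1+1/t)^t\le e$.

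*(b) Optimality.* Fix $t$ and $y$. Since $0<\theta<t$, the integer $s=\lfloor\theta\rfloor+1$ satisfies $\theta<s\le t$. Put $v=\delta^{1/s}=1-b_s$. Then $v^t>\delta^{t/\theta}=\delta y$.

We claim that $B_t(y)\ge yb_s$. Suppose not. For small $\varepsilon>0$, let $Q_1$ take the values $0$, $y$, $1$ with probabilities $p$, $\varepsilon$, $1-p-\varepsilon$, where
$$p=b_s-\varepsilon(1-y)+\varepsilon^2 .$$
At loss $1$ the marginal gain is $p+\varepsilon(1-y)>b_s\ge B_s(1)$. At loss $y$ it is $py$, which exceeds $B_t(y)$ for small $\varepsilon$. The certificate therefore fails on each of the disjoint events $\{U_s=1\}$ and $\{U_s=U_t=y\}$. Their total probability is
$$
(v-\varepsilon y-\varepsilon^2)^s+\big[(1-p)^s-(1-p-\varepsilon)^s\big](1-p)^{t-s}
=\delta+\frac{\varepsilon s}{v}\,(v^t-\delta y)+O(\varepsilon^2).
$$
This exceeds $\delta$ for small $\varepsilon$, which proves the claim.

Extend $b_z=1-\delta^{1/z}$ to real $z>0$. The function $zb_z$ is increasing, so $b_s\ge\theta b_\theta/(\theta+1)$. Finally, $yb_\theta=B_t^*(y)$.

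*(c) The threshold.* Sufficiency follows from (a). Conversely, suppose $\delta=e^{-x}>1/e$ and $b_t$ is anytime valid. Apply (b) at $y=e^{x-1}<1$, multiply by $t$, and let $t\to\infty$. This gives $x\ge y\log(1/(\delta y))=e^{x-1}$, which is false for $x<1$. ∎

### A.2 Deferred proofs for Section 3.3

The proof of Theorem 3.4 has three steps.

1. We prove a one-step inequality for a bet that the next gain will be small.
2. We place these bets repeatedly, choosing their shape according to the current fortune.
3. We show that, until the fortune reaches one, a potential decreases along the path for every cap $r$.

The two parts of the theorem use the following ingredients.

| Case | $a(z)$ | $h_\kappa(d)$ | $\kappa_0$ |
|---|---|---|---|
| (i) | $-\log(1-z)$ | $(1-d)^\kappa$ | $(1+\sqrt5)/2$ |
| (ii) | $z$ | $(1-d)/(1-d+\kappa d)$ | $1$ |

In both cases $a$ is convex and increasing with $a(0)=0$. For $\kappa\ge1$, the function $h_\kappa$ is convex and decreases from $1$ to $0$ on $[0,1]$.

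**Lemma A.1.** In either case, let $\kappa\ge\kappa_0$, and let $D$ be a random variable in $[0,1]$ with $M=\mathbb E h_\kappa(D)>0$. Let $d\in[0,1)$ and $c=1-d$. Suppose
$$0\le r\le c\qquad\text{and}\qquad r+\frac{c-r}{\kappa}\le m\le c .$$
Then
$$a\big(\mathbb E\min(D,r)\big)+m\log\frac{M}{h_\kappa(d)}\le\kappa d .$$

*Proof.* Write $G=\mathbb E\min(D,r)$. For $r>0$, put $\rho=r/(1-h_\kappa(r))\in(0,1]$. The function $1-h_\kappa$ is concave and increasing and vanishes at zero, so $\min(D,r)\le\rho\,(1-h_\kappa(D))$. Hence
$$G\le\rho(1-M).\tag{1}$$

*Case (ii).* Here $\rho=r+(1-r)/\kappa\le m+d/\kappa\le m+\kappa d$. So $G\le(m+\kappa d)(1-M)$, and this also holds when $r=0$. Using $\log z\le z-1$ and $m\le c$,
$$m\log\frac M{h_\kappa(d)}\le m\Big(M\big(1+\tfrac{\kappa d}{c}\big)-1\Big)\le-m(1-M)+\kappa dM .$$
Adding the two bounds gives the result.

*Case (i).* Define
$$J(z)=z+(1-z)\log(1-z)=\sum_{n\ge2}\frac{z^n}{n(n-1)} .$$
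The series shows that $J$ is nonnegative and increasing, and that $J(\beta z)\le\beta^2J(z)$ for $\beta\in[0,1]$. Since $m\le c$,
$$-m\log h_\kappa(d)\le-\kappa c\log c=\kappa d-\kappa J(d).$$
It therefore suffices to prove
$$m\log M-\log(1-G)\le\kappa J(d).\tag{2}$$

If $r=0$, the left side of (2) is nonpositive. The same is true if $r>0$ and $m\ge\rho$, because (1) gives
$$1-G\ge1-\rho+\rho M\ge M^\rho\ge M^m.$$
This covers $r=1$, where $m=\rho=1$. So we may assume $0<r<1$ and $0<m<\rho<1$.

Concavity of the logarithm gives
$$\log(\rho M+1-\rho)\ge m\log\frac{\rho M}{m}+(1-m)\log\frac{1-\rho}{1-m}.$$
Combining this with (1), the left side of (2) is at most
$$
\begin{aligned}
m\log\frac m\rho+(1-m)\log\frac{1-m}{1-\rho}
&=\int_m^\rho\frac{p-m}{p(1-p)}\,dp\\
&\le\frac1{1-\rho}\int_m^\rho\Big(1-\frac mp\Big)dp
=\frac{\rho}{1-\rho}\,J\Big(1-\frac m\rho\Big).
\end{aligned}\tag{3}
$$

Put $w=1-r\in(0,1)$, so that $c-r=w-d\ge0$. By the mean value theorem, $1/\rho=(1-w^\kappa)/(1-w)\ge\kappa w^{\kappa-1}$. The lower bound on $m$ now gives
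$$\frac m\rho\ge\frac r\rho+\frac{w-d}{\kappa\rho}\ge(1-w^\kappa)+(w-d)w^{\kappa-1}=1-d\,w^{\kappa-1}.$$
Thus $J(1-m/\rho)\le w^{2\kappa-2}J(d)$. Also $\rho/(1-\rho)=(1-w)/(w-w^\kappa)$. Hence (3) is at most
$$J(d)\cdot w^{2\kappa-3}\cdot\frac{1-w}{1-w^{\kappa-1}} .$$

The middle factor is at most $1$, because $\kappa>3/2$. Since $1-w^{\kappa-1}\ge\min(1,\kappa-1)(1-w)$, the last factor is at most $\max\{1,1/(\kappa-1)\}$. This is at most $\kappa$, because $\kappa(\kappa-1)\ge1$ for $\kappa\ge\kappa_0$. This proves (2). ∎

**Proof of Theorem 3.4.** For $\ell\ge0$, define
$$K(\ell)=\max\Big\{\ell,\ \sqrt{\kappa_0^2+2\ell}\Big\}.$$
We will show that, in either case and for every $\ell_0>0$,
$$\mathbb P\Big(\exists t:\ \sum_{s<t}a\big(G_s(U_t)\big)\ge K(\ell_0)\Big)\le e^{-\ell_0}.\tag{4}$$

The function $K$ is continuous, increasing and at least $\kappa_0\ge1$. Except at one point, it satisfies $1/K\le K'\le1$. Consequently, whenever $\ell\ge0$ and $\ell+u\ge0$,
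$$K(\ell+u)-K(\ell)\le\begin{cases}u,&u\ge0,\\ u/K(\ell),&u<0.\end{cases}\tag{5}$$
For the second line, note that $K'\ge1/K(\ell)$ on $[\ell+u,\ell]$.

*The fortune.* Set $W_0=e^{-\ell_0}$. If $U_t>0$ and $0<W_t<1$, define
$$\ell_t=-\log W_t,\qquad k_t=K(\ell_t),\qquad D_t=\Delta_t/U_t,\qquad M_t=\mathbb E[h_{k_t}(D_t)\mid\mathcal F_t],$$
and put
$$W_{t+1}=W_t\,\frac{h_{k_t}(D_t)}{M_t},$$
with $W_{t+1}=0$ if $M_t=0$. In all other cases put $W_{t+1}=W_t$.

Then $(W_t)$ is a nonnegative supermartingale. By Ville's inequality, the event
$$\mathcal E=\{W_t<1\text{ for all }t\}$$
has probability at least $1-e^{-\ell_0}$. Both $M_t=0$ and $h_{k_t}(D_t)=0$ force $U_{t+1}=0$ almost surely. So, almost surely on $\mathcal E$, we have $0<\ell_t<\infty$ whenever $U_t>0$.

*The potential.* Fix such a path in $\mathcal E$. For $U_t>0$ and $0\le r\le U_t$, define
$$I_t(r)=\sum_{s<t}a\big(G_s(r)\big)+\ell_t\,r+K(\ell_t)\,(U_t-r).$$
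Since $\ell_0\le K(\ell_0)$, we have $I_0(r)\le K(\ell_0)$ for all $r\in[0,1]$.

We claim that $I_{t+1}(r)\le I_t(r)$ whenever $U_{t+1}>0$ and $r\le U_{t+1}$. Put
$$u=\ell_{t+1}-\ell_t=\log\frac{M_t}{h_{k_t}(D_t)}.$$
Direct subtraction gives
$$I_{t+1}(r)-I_t(r)=a(G_t(r))+ur+\big(K(\ell_t+u)-K(\ell_t)\big)(U_{t+1}-r)-k_t\Delta_t .$$

Let $r'=r/U_t$ and $c=1-D_t$. Set $m=c$ if $u\ge0$, and $m=r'+(c-r')/k_t$ if $u<0$. By (5), the two middle terms sum to at most $U_t\,mu$. Since $a$ is convex, $a(0)=0$ and $U_t\le1$, we also have $a(G_t(r))\le U_t\,a(G_t(r)/U_t)$. Therefore
$$I_{t+1}(r)-I_t(r)\le U_t\Big[a\big(G_t(r)/U_t\big)+mu-k_tD_t\Big].$$

Apply Lemma A.1 with $\kappa=k_t$ and cap $r'$, letting $D$ have the conditional law of $D_t$ and letting $d$ be its realized value. Then $\mathbb E\min(D,r')=G_t(r)/U_t$, so the bracket is nonpositive. The lemma is deterministic, so this proves the claim for all $r$ on the same path.

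*Conclusion.* If $U_t>0$, apply the claim at times $0,\dots,t-1$ with the single cap $r=U_t$. This gives
$$\sum_{s<t}a\big(G_s(U_t)\big)=I_t(U_t)-\ell_tU_t<I_0(U_t)\le K(\ell_0).$$
If $U_t=0$, the sum is zero. This proves (4).

For (i), take $\ell_0=\log(1/\delta)\ge\log20>2.99$. Then $\ell_0^2-2\ell_0>2.9>\kappa_0^2$, so $K(\ell_0)=\ell_0$. Exponentiating in (4) gives the statement.

For (ii), take $\ell_0=\min\{x,(x^2-1)/2\}$, so that $K(\ell_0)=x$. ∎

**Proof of Theorem 3.3.** Under diminishing returns, $g_t=G_t(U_t)\le G_s(U_t)$ for all $s<t$. Hence
$$\prod_{s<t}\big(1-G_s(U_t)\big)\le(1-g_t)^t\qquad\text{and}\qquad\sum_{s<t}G_s(U_t)\ge tg_t .$$
Since $g_t\ge b_t$ means $(1-g_t)^t\le\delta$, both claims follow from Theorem 3.4. ∎

**Proof of Proposition 3.5.** *(a) Decreasing means.* The upper bound is Garsia's classical argument, which we include for completeness. Let $A=\sum_{s\ge0}g_s$, so that $\mathbb EA\le1$ and $tg_t\le A$. For $z\ge0$, define the stopping time $\sigma=\inf\{t:\sum_{s\le t}g_s>z\}$. Then
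$$L(z):=\mathbb E(A-z)_+\le\mathbb E\sum_sg_s\mathbb I\{\sigma\le s\}=\mathbb E\sum_s\Delta_s\mathbb I\{\sigma\le s\}\le\mathbb P(A>z).$$
The right side equals $-L'(z)$ almost everywhere, so $L(z)\le e^{-z}$. Hence $\mathbb P(A\ge x)\le L(x-1)\le e^{1-x}$.

For the lower bound, fix $n$ and let $k=\lceil(x-1)n\rceil+1$. Each of the first $k$ attempts removes all the loss with probability $1/n$, and nothing otherwise. Each later attempt removes exactly $1/n$, until the loss is zero. Then $g_t=\mathbb I\{U_t>0\}/n$ is nonincreasing. With probability $(1-1/n)^k$, the loss is still positive at time $t=k+n-1\ge xn$, and then $tg_t\ge x$. This probability tends to $e^{1-x}$ as $n\to\infty$.

*(b) Large $\delta$.* Let $x=\log(1/\delta)\in(0,5/4)$. While the loss is positive, let each attempt independently remove $1/2$ with probability $2x/n$, and nothing otherwise. This search is of type (E2). If at most one of the first $n$ attempts succeeds, then $g_n=x/n>b_n$. As $n\to\infty$, the probability of this event tends to $(1+2x)e^{-2x}$.

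The function $1+2x-e^x$ is concave, vanishes at $0$ and is positive at $5/4$. It is therefore positive on $(0,5/4)$, so the limit exceeds $e^{-x}=\delta$. ∎

### A.3 Deferred proof for Section 3.4

**Proof of Corollary 3.6.** The selected indices depend only on the estimates, and the pairs are independent. So, given $\hat Q_1,\dots,\hat Q_{t+1}$, the conditional means of $V_t$ and $V_{t+1}$ are $\eta(\hat U_t)$ and $\eta(\hat U_{t+1})$. Since $\eta$ is nondecreasing, $\eta(\hat U_t)=\min_{s\le t}\eta(\hat Q_s)$ and
$$\mathbb E[V_t-V_{t+1}\mid\hat U_t]=\mathbb E\big[(\eta(\hat U_t)-\eta(\hat Q_{t+1}))_+\mid\hat U_t\big].$$
This is the marginal gain of the iid search with baseline $1$ and losses $\eta(\hat Q_s)$. The result follows from Proposition 3.2(a), including the monotonicity of $B_t^*$. ∎
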